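\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\occ}{\mathrm{occ}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mat}[1]{\mathbf{#1}}

\begin{document}

\title{Exact Analysis of TTL Cache Trees by Void Probabilities:\\
Polynomial Time for Bounded Height and Exponential Inner Timers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berger, Gland, Singla and Ciucu proved that a TTL cache with phase-type timers maps Markov arrival processes (MAPs) to MAPs. The resulting exact analysis of cache trees takes time exponential in the number of caches. We extend their input-output theorem to arbitrary simple request processes, by showing that a cache acts linearly on void probabilities. This gives a deterministic algorithm that computes all hit probabilities to $b$ bits in time $(L+b)^{O(2^h)}$, for a tree of height $h$ and description length $L$ with independent MAP sources. The time is polynomial for every fixed height, and no symmetry is needed. The algorithm requires exponential timers, except at leaves with a single source and at a root that resets its timer at every request. We prove corresponding lower bounds. The exponent is optimal up to a constant factor under the Exponential Time Hypothesis. Moreover, for every fixed non-exponential phase-type timer with rational parameters, the problem is \#P-hard already for one non-resetting cache with many MAP sources.
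\end{abstract}

\section{Introduction}

A Time-to-Live (TTL) cache keeps an object until a timer runs out. Objects do not compete for space, so a network of such caches can be studied one object at a time. TTL models describe DNS and web caches directly, and they approximate capacity-driven policies such as LRU~\cite{che}.

Two operations generate the request streams in a tree of caches. \emph{Superposition} merges the streams of the children of a node, and \emph{input-output} turns the merged stream into a stream of misses. Berger \emph{et al.}~\cite{berger} obtained an exact analysis by proving that Markov arrival processes (MAPs), which are closed under the first operation, are also closed under the second when timers are phase-type (PH). Both operations multiply the number of states. A tree of $N$ caches thus leads to a Markov chain with at least $2^N$ states, even if it has only three levels. Finding fast algorithms was left open in~\cite{berger}.

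In this paper we describe a stream by its \emph{void function}, the probability that a given union of intervals contains no request. Superposition of independent streams is then multiplication of scalar functions. We show that input-output is an explicit linear transform, and we determine the cost of iterating it. There are three groups of results.

First, Theorem~\ref{th:general} gives the law of the miss process for the three policies of~\cite{berger}, any PH timers, and \emph{any} simple request process independent of the timers. For MAP requests it reduces to the closure theorems of~\cite{berger}. For exponential timers the transform becomes a finite-dimensional integral (Theorem~\ref{th:exp}).

Second, Theorem~\ref{th:alg} computes hit probabilities, miss rates and occupancies to $b$ bits in time $(L+b)^{O(2^h)}$. Here $h$ is the height of the tree and $L$ is the length of its description, with rates written in binary. The sources are arbitrary independent MAPs and the degrees are unrestricted. A leaf with one source may use any of the three policies with PH timers, and the root may use the resetting policy with a PH timer. All other timers must be exponential. For complete binary trees of this kind with components of bounded order, the example by which~\cite{berger} illustrates state explosion, the cost drops from $2^{\Theta(N)}$ to $2^{O(\sqrt{N\log N})}$ when $L$ and $b$ are polynomial in $N$ (Corollary~\ref{co:binary}).

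Third, the restrictions on height and timers cannot simply be dropped. With exponential timers the problem is \#P-hard at logarithmic height, and an exponent $o(2^h)$ would refute the Exponential Time Hypothesis (Theorem~\ref{th:height}). Every fixed rational PH timer other than the exponential makes the problem \#P-hard at height one or two, and so does random splitting of a miss stream (Theorem~\ref{th:timers}). These lower bounds use MAP sources of unbounded order and polynomially many bits of precision. They do not concern coarse estimates, such as those obtained by simulation.

Section~\ref{sec:models} reviews the cache models and earlier work, and Section~\ref{sec:road} fixes the definitions. Sections~\ref{sec:io}, \ref{sec:trees} and~\ref{sec:lower} present the three groups of results, and Section~\ref{sec:concl} concludes. The proofs of four lemmas are in the Appendix.

\section{Cache Models and Related Work}\label{sec:models}

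We use the model of~\cite{berger}. A request that finds the cache empty is a miss. It is forwarded, and the object is stored immediately. The policy specifies when independent timers are drawn.
\begin{enumerate}
\item \emph{Policy $\R$} draws a new timer at every request.
\item \emph{Policy $\Sigma$} draws a new timer at every miss.
\item \emph{Policy $\min(\Sigma,\R)$} runs one timer of each kind and evicts when the first of them expires.
\end{enumerate}
With exponential timers, each policy just evicts at a constant rate. We then speak of an \emph{exponential cache}.

Exact results without a product state space are known for special topologies. Fofack \emph{et al.}~\cite{fofack} treat lines, and a root with leaf caches, under renewal requests. They use an approximation for more general trees. An exponential cache is also a single-server loss system, and Willie~\cite{willie} derived its congestion and blocking probabilities under a superposition of independent stationary streams. These results correspond to the step at the root of our recursion (Lemma~\ref{lm:metrics}). To go further down one needs the joint law of a miss stream on several intervals.

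For general trees, the exact methods we know of build on the MAP construction of~\cite{berger}. Elsayed and Rizk~\cite{er} extended it to fetch delays, which we do not consider, and reduced the state space by lumping symmetric subtrees. Without symmetry the cost remains exponential in the number of caches. For this reason Elsayed \emph{et al.}~\cite{egr} turn to learned models for large hierarchies.

Several of our tools are classical. Theorem~\ref{th:general} uses the Duhamel (Dyson) expansion. Passing a function of a whole trajectory along a tree is the idea of the dynamic cavity method; see Kanoria and Montanari~\cite{km}. We integrate by Gauss quadrature on geometrically graded panels, as in Schwab~\cite{schwab}. The lower bounds use iterated integrals in the sense of Chen~\cite{ktchen} and polynomial interpolation as in Valiant~\cite{valiant}. Baldoni \emph{et al.}~\cite{baldoni} showed, by a different reduction from the clique problem, that integrating polynomials is hard. Our task is to make caches and request processes produce such integrals.

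\section{Roadmap}\label{sec:road}

This section defines the objects of the recursion and the computational problem. All point processes are simple and locally finite.

\begin{definition}[Void Function]
The void function of a point process is $V(A):=\mathbb{P}(\text{no point lies in }A)$, where $A$ is a finite union of bounded intervals. For odd $K$ and $t\in[0,\infty)^K$, place consecutive intervals of lengths $t_1,\dots,t_K$ starting at time $0$. Let $A(t)$ be the union of the odd-numbered ones, and call the even-numbered ones gaps. We write $V(t):=V(A(t))$ and $\tau(t):=\sum_jt_j$.
\end{definition}

The void function of a superposition of independent processes is the product of their void functions. A MAP is given by its matrices $\mat D_0$ and $\mat D_1$ of hidden and active transitions. If $\mat Q:=\mat D_0+\mat D_1$ and the MAP starts from a stationary vector $\alpha$, then
\begin{equation}\label{eq:map}
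V(t)=\alpha\,e^{\mat D_0t_1}e^{\mat Qt_2}e^{\mat D_0t_3}\cdots e^{\mat D_0t_K}\one .
\end{equation}
A PH timer $T=(\mat S,\pi)$ has exit vector $\mat s:=-\mat S\one$ and density $\pi e^{\mat Sx}\mat s$. We assume that all its phases are reachable.

\begin{definition}[Cache Tree]
A cache tree is a rooted tree of caches with PH timers. The input of a cache is the superposition of the misses of its children and of the sources attached to it. Every leaf has a source. The sources are independent, stationary, irreducible MAPs with $\mat D_1\ne0$. The root has depth $1$, and the height $h$ is the largest depth of a cache.
\end{definition}

The joint Markov chain has a unique stationary law, because any fixed state with all caches empty can be reached from every state. In this regime a cache has an occupancy $\occ$ (the probability of holding the object), a miss rate $m$, and a hit probability $1-m/\lambda$, where $\lambda$ is its input rate.

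\begin{definition}[Evaluation]
An instance is a network whose parameters are rational and written in binary, with total length $L$, together with an integer $b$ written in unary. To evaluate it is to compute the three metrics of every cache within $2^{-b}$.
\end{definition}

\begin{definition}[Admissible Tree]
An edge cache is a leaf with exactly one source. A cache tree is admissible if each of its caches is exponential, or is an edge cache, or is the root and uses policy $\R$.
\end{definition}

Our objectives are to express the output of a cache through the void function of its input, to evaluate admissible trees with this formula, and to bound from below the cost of evaluation.

\section{The Input-Output Operation}\label{sec:io}

We first treat general PH timers and then specialize to exponential ones.

\subsection{Phase-Type Timers}

The state of a cache is $\mathsf{OUT}$ or a phase of its timer. For $\min(\Sigma,\R)$ a phase is a pair, with $\mat S=\mat S^\Sigma\oplus\mat S^\R$ and $\pi=\pi^\Sigma\otimes\pi^\R$. Between requests the state moves with generator $\mat P$. If each miss is given a weight $z\in[0,1]$, a request acts by the matrix $\mat R_z$, where
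\[
\mat P=\begin{pmatrix}0&0\\ \mat s&\mat S\end{pmatrix},\qquad
\mat R_z=\begin{pmatrix}0&z\pi\\0&\mat U\end{pmatrix},\qquad
\mat U=\begin{cases}\mat I&\text{for }\Sigma,\\ \one\pi&\text{for }\R,\\ \mat I\otimes\one\pi^\R&\text{for }\min(\Sigma,\R).\end{cases}
\]
In all three cases $\mat U^2=\mat U$ and $\pi\mat U=\pi$. Hence $\mat R_z^2=\mat R_z$: \emph{a request acts as a projection}. One component of the state ignores requests. The complementary component survives only while no request arrives, and this is why void probabilities suffice.

Put $\Pi_0:=\mat R_z$, $\Pi_1:=\mat I-\mat R_z$ and $\mat E_\sigma(u):=\Pi_\sigma\exp(u\,\Pi_\sigma\mat P\Pi_\sigma)$. For an interval $J$, define a matrix of signed measures on subsets $B\subseteq J$ by
\begin{equation}\label{eq:kernel}
\int f(B)\,\mat K_z(J,dB):=\sum_{r\ge0}\sum_{\sigma}\int_{u_0+\dots+u_r=|J|}
\mat E_{\sigma_0}(u_0)\,\mat P\,\mat E_{\sigma_1}(u_1)\cdots\mat P\,\mat E_{\sigma_r}(u_r)\,f(B_{\sigma,u})\,du_1\cdots du_r .
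\end{equation}
Here $\sigma$ runs over the two alternating sequences in $\{0,1\}^{r+1}$. The interval $J$ is cut into consecutive pieces of lengths $u_0,\dots,u_r\ge0$, and $B_{\sigma,u}$ is the union of the pieces with $\sigma_i=1$. The $r$-th term has total variation $O((C|J|)^r/r!)$ for a constant $C$, so the series converges absolutely.

\begin{theorem}[$G$-$PH$ Caches]\label{th:general}
Consider a $\Sigma$, $\R$ or $\min(\Sigma,\R)$ cache with PH timers, started at time $0$ with state distribution $p_0$. Let the requests be any point process with void function $V$, independent of the initial state and of the timers. Let $J_1,\dots,J_k$ be consecutive left-open, right-closed intervals starting at $0$, and let $M_j$ be the number of misses in $J_j$. Then, for all $z_1,\dots,z_k\in[0,1]$,
\[
\E\Big[\prod_{j}z_j^{M_j}\Big]=\int p_0\,\mat K_{z_1}(J_1,dB_1)\cdots\mat K_{z_k}(J_k,dB_k)\,\one\;V(B_1\cup\dots\cup B_k).
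\]
\end{theorem}

\begin{proof}
Condition on the request times. The weighted transition matrix over $(s,t]$ is
\[
\Phi(s,t)=e^{\mat Px_0}\mat R_ze^{\mat Px_1}\cdots\mat R_ze^{\mat Px_n},
\]
where the $n$ requests cut $(s,t]$ into pieces of lengths $x_0,\dots,x_n$. Let $\mat P_d:=\Pi_0\mat P\Pi_0+\Pi_1\mat P\Pi_1$ and $\mat P_o:=\mat P-\mat P_d$. Let $\Psi(s,t)$ be the same product with $\mat P_d$ in place of $\mat P$. Since $\mat P_d$ commutes with the projection $\mat R_z$,
\[
\Psi(s,t)=\mat E_0(t-s)+\mat E_1(t-s)\,1_{\{\text{no request in }(s,t]\}} .
\]
The function $x\mapsto\Psi(s,x)\Phi(x,t)$ is continuous, and between requests its derivative is $-\Psi(s,x)\mat P_o\Phi(x,t)$. Therefore
\[
\Phi(s,t)=\Psi(s,t)+\int_s^t\Psi(s,x)\,\mat P_o\,\Phi(x,t)\,dx .
\]
Iterate this identity. The matrices $\Phi$ and $\Psi$ are bounded on $(s,t]$ uniformly in the request times, so the remainder vanishes factorially. We have $\Pi_\sigma\mat P_o\Pi_\sigma=0$ and $\Pi_\sigma\mat P_o\Pi_{1-\sigma}=\Pi_\sigma\mat P\Pi_{1-\sigma}$. Thus only alternating sequences remain, and
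\[
\Phi(s,t)=\int1_{\{\text{no request in }B\}}\,\mat K_z((s,t],dB).
\]
Multiply these matrices over $J_1,\dots,J_k$ and take expectations, using Fubini's theorem.
\end{proof}

Choosing $z_j\in\{0,1\}$ gives the void function of the misses. Choosing $z_j\in\{1-p,1\}$ gives the void function of the misses that are forwarded, when each is forwarded with probability $p$.

For MAP requests, the pieces with $\sigma_i=0$ and $\sigma_i=1$ contribute the factors $e^{\mat Qu_i}$ and $e^{\mat D_0u_i}$, as in Eq.~\eqref{eq:map}. The series is then the Duhamel expansion of the exponential of
\[
\mat P\otimes\mat I+\Pi_0\otimes\mat Q+\Pi_1\otimes\mat D_0
=(\mat P\oplus\mat D_0)+\mat R_z\otimes\mat D_1=\mat D_0'+z\mat D_1' .
\]
The pair $(\mat D_0',\mat D_1')$ is the output MAP of Theorems~3--5 in the arXiv version of~\cite{berger}.

\subsection{Exponential Timers}

For an exponential cache with rate $\mu$, the only entry of $\Pi_1\mat P\Pi_0$ that can be nonzero is $\mu z(1-z)$. For $z\in\{0,1\}$ the series in Eq.~\eqref{eq:kernel} therefore stops at $r=1$. An interval of length $t$ splits into an unconstrained piece of length $u$, followed by a void piece of length $t-u$. We record the kernels as measures in $u\in[0,t]$, with the states ordered $\mathsf{OUT},\mathsf{IN}$ and with $\rho(du):=\mu e^{-\mu(t-u)}du$:
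\[
\mat K_0(t,du)=\begin{pmatrix}\delta_0&0\\ \mu e^{-\mu u}du&e^{-\mu t}\delta_t\end{pmatrix},\qquad
\mat K_1(t,du)=\begin{pmatrix}e^{-\mu t}\delta_0+\rho&\delta_t-e^{-\mu t}\delta_0-\rho\\ \rho&\delta_t-\rho\end{pmatrix}.
\]
The stationary past is represented by the row vector $\kappa(da):=(\mu e^{-\mu a}da,\ \delta_0-\mu e^{-\mu a}da)$ of measures on $[0,\infty)$.

\begin{theorem}[$G$-$M$ Cache]\label{th:exp}
Let an exponential cache have a stationary input with void function $V$. For odd $K$, its stationary miss process has void function
\begin{equation}\label{eq:rec}
\begin{split}
V^{\rm out}(t_1,\dots,t_K)=\int{}&\kappa(da)\,\mat K_0(t_1,du_1)\,\mat K_1(t_2,du_2)\cdots\mat K_0(t_K,du_K)\,\one\\
&\times V(a,\ u_1,\ t_1-u_1,\ \dots,\ u_K,\ t_K-u_K).
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Realize the cache with an independent Poisson process of marks with rate $\mu$, each of which empties the cache. Condition on the requests. The cache is empty at time $0$ if and only if no request has arrived since the last mark. That mark is at $-a$ with density $\mu e^{-\mu a}$, which gives $\kappa$.

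Next consider an interval of length $t$ in which misses are forbidden. From $\mathsf{OUT}$, the whole interval must be void. From $\mathsf{IN}$, either there is no mark, or the first mark comes after time $u$ and the rest of the interval is void. This gives $\mat K_0$.

Finally consider a gap. It ends in $\mathsf{OUT}$ if its last mark comes after time $u$ and the rest is void. It also ends in $\mathsf{OUT}$ if it starts there and contains neither a mark nor a request. Otherwise it ends in $\mathsf{IN}$. This gives $\mat K_1$.

Marks in disjoint intervals are independent, so the conditional matrices multiply. Taking expectations and shifting time by $a$ gives Eq.~\eqref{eq:rec}.
\end{proof}

One level of caches thus takes $K$ variables to $2K+1$. Superposition does not change the number of variables, however many streams are merged.

\section{Trees of Caches}\label{sec:trees}

We now turn Theorem~\ref{th:exp} into an algorithm. The recursion starts from the metrics of the root.

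\subsection{Cache Metrics}

\begin{lemma}[Metrics from the Void Function]\label{lm:metrics}
Suppose a cache in a cache tree uses policy $\R$ with timer density $g$; this includes exponential caches. If its input has void function $V$, then
\[
1-\occ=\int_0^\infty g(a)V(a)\,da,\qquad m=g(0)+\int_0^\infty g'(a)V(a)\,da .
\]
\end{lemma}

\begin{proof}
Let $Z$ be the time since the last request, so that $\mathbb{P}(Z>a)=V(a)$. The cache is empty if and only if the independent timer drawn at that request is smaller than $Z$. Misses and expirations alternate, so $m$ equals the expiration rate $\E[g(Z)]$.
\end{proof}

The input of the root is therefore needed in one variable, and the inputs of its children in three. The input of a cache at depth $d$ is needed in $2^d-1$ variables.

\subsection{Numerical Complexity}

\begin{theorem}[Admissible Trees]\label{th:alg}
An admissible tree of height $h$ can be evaluated deterministically in $(L+b)^{O(2^h)}$ bit operations.
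\end{theorem}

Rates may differ by exponential factors, and the required error is exponentially small, so a uniform grid will not do. We use the following two lemmas, proved in Appendix~\ref{ap:alg}. Every stream in the tree is a MAP by~\cite{berger}, so its void function is entire by Eq.~\eqref{eq:map}. What we need is a bound on the cone
\[
\mathcal C:=\{u\in\mathbb C:\ |\mathrm{Im}\,u|\le\mathrm{Re}\,u/L\}.
\]

\begin{lemma}[Growth in a Cone]\label{lm:cone}
Suppose that $2^h\le L$ and that all caches other than the root are exponential. The void function of the input of a cache at depth $d$ satisfies
\[
|V(t)|\le2^{\poly(L)}(1+\|t\|_1)^{L^2}\qquad\text{for }t\in\mathcal C^{2^d-1}.
\]
The same bound holds on $\mathcal C$ for the timer density of the root and for its derivative.
\end{lemma}

\begin{lemma}[Quadrature]\label{lm:quad}
Let $t,M,\eta>0$. There is a composite Gauss rule on $[0,t]$ with $O(L\log^2(2+Mt/\eta))$ nodes and positive weights of sum at most $t$, whose error is at most $\eta$ for every entire function bounded by $M$ on $\{u:\ u\in\mathcal C,\ t-u\in\mathcal C\}$.
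\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
\emph{Reductions.} Replace each edge cache and its source by the output MAP of~\cite{berger}, restricted to its recurrent class. This increases $L$ polynomially, and linear algebra gives the metrics of the edge caches. If now $2^h>L$, solve the joint chain exactly. It has at most $2^L$ states, so this is within the claimed time.

Assume from now on that $2^h\le L$. Put $X:=L+b$, and let $\poly$ denote polynomial bounds in $X$ that do not depend on $h$. By increasing $b$ we may assume that $X$ exceeds any given absolute constant. Each cache is the root of an admissible subtree, so we describe the computation at the root.

\emph{The recursion.} Choose $\Theta=2^{\poly}$ so that $g$, $|g'|$ and all the densities $\mu e^{-\mu a}$ have integral at most $\exp(-2^X)$ over $[\Theta,\infty)$. This is possible for the following reason. The mean absorption times are the entries of $-\mat S^{-1}\one$, so they are bounded by some $m_*=2^{\poly}$. Markov's inequality, applied repeatedly, gives $\mathbb{P}(T>x)\le2^{-\lfloor x/(2m_*)\rfloor}$. Both $g(x)$ and $|g'(x)|$ are at most $2^{\poly}\,\mathbb{P}(T>x)$.

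In Lemma~\ref{lm:metrics} and Eq.~\eqref{eq:rec}, truncate $a$ at $\Theta$. Keep the atoms, and integrate each density by Lemma~\ref{lm:quad} with a tolerance $\eta$ chosen below. At each resulting point, compute $V$ as the product over the children and sources. Use Eq.~\eqref{eq:rec} recursively for a child and Eq.~\eqref{eq:map} for a source. Clip every computed void probability to $[0,1]$.

\emph{The error.} All evaluation points are real and satisfy $\tau\le h\Theta$. Fix all but one of the integration variables at real values. By Lemma~\ref{lm:cone}, the integrand in the remaining variable satisfies the hypothesis of Lemma~\ref{lm:quad} with $M=2^{\poly}$. Each row of each kernel, exact or discretized, has total variation at most some $G=2^{\poly}$. Because the quadrature weights are positive, $G$ does not depend on $\eta$.

Eq.~\eqref{eq:rec} contains at most $L$ kernels. Suppose that $\eta\ge\exp(-2^X)$, and replace the kernels by their discretizations one at a time. With exact values of $V$, the total change is $O(LG^L\eta)$. Errors in the factors of $V$ are amplified by at most $LG^L$. The error at the root is thus at most $(O(LG^L))^{h+1}\eta=2^{\poly}\eta$. A tolerance $\eta=2^{-\poly}$ suffices, and it exceeds $\exp(-2^X)$ for large $X$.

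On real arguments, $V$ and the densities are Lipschitz with constant $2^{\poly}$. For $V$ this holds because $|V(A)-V(A')|$ is at most the total request rate times the measure of $A\triangle A'$. It therefore suffices to compute nodes, weights and exponentials to $\poly$ bits. This takes polynomial time. For the substochastic matrix exponentials in Eq.~\eqref{eq:map}, use scaling and squaring.

\emph{The cost.} Each variable takes $q=\poly$ values, including the atoms. The input of a cache at depth $d$ is evaluated at no more than $q^{1+2+\dots+2^{d-1}}\le q^{2^h}$ points. This gives all occupancies and miss rates in time $X^{O(2^h)}$.

\emph{Hit probabilities.} The input rate $\lambda$ of a cache is a sum of miss rates and source rates. To divide by it we need $\lambda\ge2^{-\poly}$. Fix a source in the subtree of the cache. Its rate $\lambda_0=\alpha\mat D_1\one$ is a positive rational of polynomial length. Let $\Omega=2^{\poly}$ bound the total transition rate of all sources. The requests of the fixed source that follow a period $1/\Omega$ without any source transition have rate at least $\lambda_0/e$. Such a request reaches the cache if every earlier cache on its path received a mark during that period. This has probability $\prod(1-e^{-\mu/\Omega})\ge2^{-\poly}$. Hence polynomially many additional bits give the hit probabilities.
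\end{proof}

\subsection{Binary Trees}

The recursion is cheap near the root, while the MAP construction is cheap near the leaves. The two can be combined.

\begin{corollary}[Complete Binary Trees]\label{co:binary}
Consider an admissible complete binary tree of $N$ caches, with one source at each leaf and no other sources. Suppose the sources and the leaf timers have bounded order. The tree can be evaluated in time
\[
(L+b)^{O(1)}\,2^{O(\sqrt{N\log(L+b)})}.
\]
\end{corollary}

\begin{proof}
Here $2^h=N+1\le L$. Stop the recursion after $d$ levels. Each remaining subtree has at most $N/2^d$ caches, so its output is a MAP of order $2^{O(N/2^d)}$. Evaluate its void function by Eq.~\eqref{eq:map}. Lemma~\ref{lm:cone} concerns the functions and not the way they are computed, so the quadrature is unchanged. With $X=L+b$, the cost is $X^{O(2^d)}2^{O(N/2^d)}$. Take the smallest $d\ge1$ with $2^d\ge\sqrt{N/\log X}$.
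\end{proof}

\section{Lower Bounds}\label{sec:lower}

This section shows that the dependence on the height in Theorem~\ref{th:alg} is optimal, and that its conditions on the timers cannot be dropped. Hardness is under polynomial-time Turing reductions. We use two known facts. Counting the $k$-cliques of an $n$-vertex graph, with $k$ part of the input, is \#P-hard~\cite{valiant}. Under the Exponential Time Hypothesis (ETH), the existence of a $k$-clique cannot be decided in time $f(k)n^{o(k)}$ for any computable $f$~\cite{chkx}.

In each network below, the occupancy of the last cache is a constant plus $\int V_1\cdots V_N\,d\nu$. The $V_i$ are the void functions of the sources, and $\nu$ is a signed measure on vectors $t$. We first use sources to simulate polynomials in $t$, and then use polynomials to count cliques.

\subsection{Sources that Simulate Polynomials}

Let $w\in\{0,1\}^\ell$, with $\ell\ge2$, be a word that begins and ends with $1$. Its \emph{pattern volume} is
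\[
I_w(t):=\mathrm{vol}\{s_1<\dots<s_\ell:\ 1_{A(t)}(s_j)=w_j\text{ for all }j\}\le\tau(t)^\ell .
\]

\begin{lemma}[Simulation]\label{lm:sim}
Fix a constant $c$. Let $\nu$ be a signed measure on $\bigsqcup_{K\text{ odd}}[0,\infty)^K$ such that
\begin{equation}\label{eq:mom}
\int(1+\tau)^r\,d|\nu|\le2^{(Y+r)^c}\qquad\text{for all integers }r\ge0 .
\end{equation}
Let $f_1,\dots,f_N$ be rational linear combinations of pattern volumes, written out with at most $Y$ bits in total. Then $\int f_1\cdots f_N\,d\nu$ can be computed within $2^{-Y}$ in time $\poly(Y)$ with $N+1$ oracle calls. Each call asks for $\poly(Y)$ bits of $\int V_1\cdots V_N\,d\nu$, where the $V_i$ are void functions of stationary irreducible MAPs.
\end{lemma}

\begin{proof}
\emph{One word.} Let $\mathcal J:=\{j:w_j=1\}$. Take Poisson ticks with a small rate $\gamma$, and group them into consecutive blocks of $\ell$ ticks with a uniform offset. In each block, every tick whose position is outside $\mathcal J$ emits a request. Among the positions in $\mathcal J$, those in a random subset $E$ emit. The sets $E$ of different blocks are independent. They are uniform among the even subsets of $\mathcal J$ for the process $M_w^+$, and among the odd subsets for $M_w^-$.

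Both processes are stationary MAPs with at most $2\ell$ states. A state records the position in the block and the parity so far. Each position of $\mathcal J$ uses a fair coin, except the last, which fixes the parity. Denote the void functions by $V_w^\pm$.

Condition on the ticks and the blocks. The probability that $A(t)$ is void is a product over blocks. The factor of a block is zero for both processes if one of its ticks outside $\mathcal J$ falls in $A(t)$. Otherwise, let $\mathcal H\subseteq\mathcal J$ be the positions that fall in $A(t)$. The two factors differ by
\[
2^{1-|\mathcal J|}\sum_{E\subseteq\mathcal J\setminus\mathcal H}(-1)^{|E|}=2^{1-|\mathcal J|}\,1_{\{\mathcal H=\mathcal J\}} .
\]
So they differ only if the block matches $w$, and such a block lies inside $[0,\tau]$. If $[0,\tau]$ contains exactly $\ell$ ticks, they form a block with probability $1/\ell$, and then all other blocks have factor $1$. It contains more than $\ell$ ticks with probability at most $(\gamma\tau)^{\ell+1}$. With $c_w:=2^{1-|\mathcal J|}/\ell$, the difference $V_w^+-V_w^-$ is thus within $(\gamma\tau)^{\ell+1}$ of $c_w\gamma^\ell e^{-\gamma\tau}I_w$. Hence
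\begin{equation}\label{eq:sim}
\Big|\frac{V_w^+-V_w^-}{c_w\gamma^\ell}-I_w\Big|\le\frac{2\gamma\,\tau^{\ell+1}}{c_w}.
\end{equation}

\emph{Removing the signs.} In each $f_i$, replace every $I_w$ by the quotient in Eq.~\eqref{eq:sim}. The product of the $f_i$ changes by at most $\gamma\,2^{\poly(Y)}(1+\tau)^{\poly(Y)}$. By Eq.~\eqref{eq:mom}, some $\gamma=2^{-\poly(Y)}$ changes the integral by at most $2^{-Y-1}$.

The new $i$-th function has the form $Z_i(V_i^+-V_i^-)$. Here $Z_i\le2^{\poly(Y)}$ is a known rational, and $V_i^\pm$ are convex combinations of the functions $V_w^\pm$. The function
\[
\Gamma(z):=\int\prod_{i=1}^N\big(zV_i^++(1-z)V_i^-\big)\,d\nu
\]
is a polynomial of degree at most $N$, and its coefficient of $z^N$ is
\[
\int\prod_i(V_i^+-V_i^-)\,d\nu=\frac{N^N}{N!}\sum_{j=0}^N(-1)^{N-j}\binom Nj\Gamma(j/N).
\]
It suffices to know these $N+1$ values of $\Gamma$ to $\poly(Y)$ bits.

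\emph{Irreducibility.} Each factor in $\Gamma(j/N)$ is the void function of a block-diagonal MAP with a rational stationary vector $\alpha$. Delete the states of probability zero, and add $\delta(\one\alpha-\mat I)$ to $\mat D_0$. The new MAP redraws its state from $\alpha$ at rate $\delta$. It is irreducible and has the same stationary vector. By coupling, its void function has changed by at most $\delta\tau$. By Eq.~\eqref{eq:mom}, some $\delta=2^{-\poly(Y)}$ is small enough.
\end{proof}

Write a vector with $k$ gaps as $t=(x_0,y_1,x_1,\dots,y_k,x_k)$. To a monomial $y_1^{e_1}\cdots y_k^{e_k}$ assign the function $\prod_j(e_j+1)!\cdot I_w$, where $w=1\,0^{e_1+1}\,1\cdots1\,0^{e_k+1}\,1$. Extend this linearly to a map $P\mapsto f_P$ on polynomials. The $k+1$ ones of $w$ must fall in distinct intervals of $A(t)$. Therefore
\begin{equation}\label{eq:fp}
f_P(t)=\begin{cases}0&\text{if $t$ has fewer than $k$ gaps},\\
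x_0\cdots x_k\,y_1\cdots y_k\,P(y)&\text{if $t$ has $k$ gaps}.\end{cases}
\end{equation}
For any number of gaps, these words satisfy $I_w\le|A|^{k+1}\tau^{\ell-k-1}$, where $|A|$ is the measure of $A(t)$.

Call a function on $[0,\infty)$ \emph{matrix-exponential} (ME) if it is continuous and its Laplace transform is a strictly proper rational function with rational coefficients. Such a function is specified by its transform. The next lemma is proved in Appendix~\ref{ap:lower}.

\begin{lemma}[Cliques]\label{lm:clique}
Suppose we are given a graph on $n$ vertices, integers $2\le k_0\le k\le2n$, and nonzero, exponentially decaying ME functions $\beta_1,\dots,\beta_k$. Put $N:=\binom{k_0}2+k$. In polynomial time one can compute rational polynomials $P_1,\dots,P_N$, each in at most two of the variables $y_j$, such that
\[
\int_{[0,\infty)^k}\prod_{i=1}^NP_i(y)\prod_{j=1}^ky_j^N\beta_j(y_j)\,dy=n^{k-k_0}\,k_0!\cdot\#\{k_0\text{-cliques}\}.
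\]
\end{lemma}

\subsection{The Height}

\begin{theorem}[Lines of Exponential Caches]\label{th:height}
Consider a line of $h$ exponential caches with rate $1$, with independent MAP sources attached to the first cache. Evaluation is \#P-hard, even when $h=O(\log L)$. Under ETH it cannot be done in time $f(h)(L+b)^{o(2^h)}$ for any computable $f$.
\end{theorem}

\begin{proof}
Lemma~\ref{lm:metrics} and $h-1$ applications of Eq.~\eqref{eq:rec} give $1-\occ=\int V\,d\nu_h$ for the last cache. Here $V$ is the product of the void functions of the sources, and $\nu_h$ is a signed measure on vectors with $k=2^{h-1}-1$ gaps. The construction uses $2^h-1$ kernels, whose rows have total variation at most $3$. Also, $\tau$ is the sum of the $h$ variables $a$, each of which is zero or has a unit exponential density. Thus
\[
\int(1+\tau)^r\,d|\nu_h|\le3^{2^h}(1+h+r)^r .
\]

We claim that on the open orthant $\nu_h$ has density $\pm\exp(-\sum_jc_jt_j)$, with a known sign and known integers $c_j\in[1,h]$. This is clear for $h=1$. In Eq.~\eqref{eq:rec}, an atom or a zero coordinate of $t$ produces a zero coordinate in the new vector. So only the density parts of $\kappa$, $\mat K_0$ and $\mat K_1$ matter. They are
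\[
e^{-a}\,(1,-1),\qquad e^{-u}\binom01(1,0),\qquad e^{-(t-u)}\binom11(1,-1).
\]
Their product in Eq.~\eqref{eq:rec} is
\[
(-1)^{(K+1)/2}\exp\Big(-a-\sum_{j\text{ odd}}u_j-\sum_{j\text{ even}}(t_j-u_j)\Big).
\]
The substitution $(t_j,u_j)\mapsto(u_j,t_j-u_j)$ preserves volume, and the claim follows by induction.

Given a graph on $n$ vertices and $2\le k_0\le n$, take the smallest $h$ with $k\ge k_0$. Then $2^h\le4k_0$. Apply Lemma~\ref{lm:clique} with $\beta_j(y)=e^{-c_{2j}y}$. By Eq.~\eqref{eq:fp}, the functions $f_{P_i}$ vanish on the boundary of the orthant, and
\[
\int\prod_if_{P_i}\,d\nu_h=\pm\prod_{j=0}^k\frac{N!}{c_{2j+1}^{N+1}}\cdot n^{k-k_0}k_0!\cdot\#\{k_0\text{-cliques}\}.
\]
By Lemma~\ref{lm:sim} with $Y=\poly(n)$, the number of cliques can be recovered from $N+1$ evaluations with $L+b=n^{O(1)}$. The exponent here does not depend on $k_0$. Since $2^h\le4k_0$ and $L\ge N\ge k_0$, both statements follow.
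\end{proof}

\subsection{Other Timers and Splitting}

\begin{theorem}[Dichotomy]\label{th:timers}
Fix a PH timer $T$, a probability $p\in(0,1]$ and a rate $\mu>0$, all with rational parameters. In each of the following networks, the input is a superposition of independent MAP sources.
\begin{enumerate}
\item[(a)] For a single $\Sigma$ cache with timer $T$, evaluation takes polynomial time if $T$ is exponentially distributed. Otherwise it is \#P-hard.
\item[(b)] Let an $\R$ cache with timer $T$ forward each miss, independently with probability $p$, to an exponential cache with rate $\mu$. Evaluation takes polynomial time if $T$ is exponentially distributed and $p=1$. Otherwise it is \#P-hard.
\end{enumerate}
\end{theorem}

In the hard cases, arbitrarily many gaps appear at constant height. The following lemma, proved in Appendix~\ref{ap:lower}, makes this precise.

\begin{lemma}[Non-Terminating Series]\label{lm:series}
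In each hard case there are a rational $c_0$, a bounded function $\varphi_0$, and nonzero bounded ME functions $\omega_L,\omega_M,\omega_R,\beta$, with $\beta$ decaying exponentially, such that the following holds. Let the input be the superposition of a MAP with void function $V$ and an independent Poisson process whose rate $\Lambda$ exceeds a constant depending only on $T,p,\mu$. Then the last cache has
\[
\occ=c_0+\sum_{k\ge0}\int_{[0,\infty)^{2k+1}}\varphi_k(t)\,e^{-\Lambda|A|}\,V(t)\,dt,
\]
where, for $k\ge1$,
\[
\varphi_k(t)=\omega_L(x_0)\,\omega_R(x_k)\prod_{j=1}^{k-1}\omega_M(x_j)\prod_{j=1}^k\beta(y_j).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:timers}]
The polynomial cases follow from Theorem~\ref{th:alg}. For the others, let $\nu_k$ be the measure with density $\varphi_ke^{-\Lambda|A|}$, and let $\nu:=\sum_k\nu_k$. We isolate one term of this sum. Eq.~\eqref{eq:fp} removes the earlier terms, and a large $\Lambda$ suppresses the later ones.

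Let $r_L,r_M,r_R$ be the orders of vanishing of $\omega_L,\omega_M,\omega_R$ at $0$. Each of these weights, of order $r$ say, is bounded and analytic. So uniformly on $[0,\infty)$ it satisfies
\begin{equation}\label{eq:order}
\omega(x)=O(x^r),\qquad\omega(x)=\omega^*x^r+O(x^{r+1}),\qquad\omega^*\ne0 .
\end{equation}
Put $\rho_0:=1$, and $\rho_j:=r_L+r_R+2+(j-1)(r_M+1)$ for $j\ge1$. Then $\rho_{j+1}\ge\rho_j+1$. Fix $\varepsilon>0$ with $\beta(y)=O(e^{-2\varepsilon y})$, and let $\Lambda\ge4\varepsilon$. Use the inequalities $|A|^s\le s!(2/\Lambda)^se^{\Lambda|A|/2}$ and $(1+\tau)^r\le r!\,\varepsilon^{-r}e^{\varepsilon(1+\tau)}$, and integrate each variable separately. This gives
\begin{equation}\label{eq:strata}
\int|A|^s(1+\tau)^r\,d|\nu_j|\le s!\,r!\,C^{s+r+j+1}\Lambda^{-s-\rho_j}
\end{equation}
with a constant $C$. For $\Lambda\ge2C$, summing over $j$ with $s=0$ verifies Eq.~\eqref{eq:mom}.

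Given a graph on $n$ vertices and $2\le k\le n$, apply Lemma~\ref{lm:clique} with $k_0=k$ and all $\beta_j=\beta$. Put $f:=\prod_if_{P_i}$ and $s:=(k+1)N$. The function $f$ does not depend on $\Lambda$, and $|f|\le2^{\poly(n)}|A|^s(1+\tau)^{\poly(n)}$. By Eq.~\eqref{eq:fp}, the terms with $j<k$ vanish and
\[
\int f\,d\nu_k=W\,k!\cdot\#\{k\text{-cliques}\},\qquad
W:=\prod_{j=0}^k\int_0^\infty x^N\omega_j(x)e^{-\Lambda x}\,dx,
\]
where $\omega_j$ is the weight of $x_j$ in $\varphi_k$. Up to sign, each factor of $W$ is a derivative of a rational Laplace transform at $\Lambda$. So $W$ is a rational number computable in polynomial time. By Eq.~\eqref{eq:order}, once $\Lambda/N$ exceeds a constant,
\[
|W|\ge2^{-O(k)}\Lambda^{-s-\rho_k}.
\]
By Eq.~\eqref{eq:strata}, the terms with $j>k$ contribute at most $2^{\poly(n)}\Lambda^{-s-\rho_k-1}$ in total. This is below $|W|/8$ for some $\Lambda=2^{\poly(n)}$. Lemma~\ref{lm:sim} computes $\int f\,d\nu$ within $|W|/8$ from $N+1$ evaluations of polynomial size. Dividing by $Wk!$ and rounding gives the number of cliques.
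\end{proof}

The theorem also applies to a $\min(\Sigma,\R)$ cache with exactly one exponential timer. Such a cache behaves as a $\Sigma$ or $\R$ cache whose timer is the minimum of the two, and this minimum is not exponential.

\section{Conclusion}\label{sec:concl}

A request acts on a TTL cache as a projection, and so the cache acts linearly on void functions. This extends the MAP closure theorem to arbitrary request processes. For admissible trees it removes the exponential dependence on the number of caches at every fixed height, with an exponent $\Theta(2^h)$ that is optimal under ETH. We have not optimized the constants in that exponent or implemented the algorithm. Our lower bounds use sources with many states. It remains open whether they hold when all sources are Poisson and each has its own edge cache.

\begin{thebibliography}{99}\small
\bibitem{baldoni} V.~Baldoni, N.~Berline, J.~A. De~Loera, M.~K\"oppe, and M.~Vergne. How to integrate a polynomial over a simplex. \emph{Math. Comp.}, 80, 2011.
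\bibitem{berger} D.~S. Berger, P.~Gland, S.~Singla, and F.~Ciucu. Exact analysis of TTL cache networks: The case of caching policies driven by stopping times. arXiv:1402.5987. Journal version in \emph{Performance Evaluation}, 79:2--23, 2014.
\bibitem{che} H.~Che, Y.~Tung, and Z.~Wang. Hierarchical web caching systems: Modeling, design and experimental results. \emph{IEEE J. Sel. Areas Commun.}, 20(7):1305--1314, 2002.
\bibitem{chkx} J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. Syst. Sci.}, 72, 2006.
\bibitem{ktchen} K.-T. Chen. Iterated integrals and exponential homomorphisms. \emph{Proc. London Math. Soc.} (3), 4, 1954.
\bibitem{dd} N.~Dmitriev and E.~Dynkin. On characteristic roots of stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 10, 1946.
\bibitem{egr} K.~S. Elsayed, F.~Geyer, and A.~Rizk. Utility-driven optimization of TTL cache hierarchies under network delays. arXiv:2405.04402, 2024.
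\bibitem{er} K.~Elsayed and A.~Rizk. On the impact of network delays on Time-to-Live caching. arXiv:2201.11577, 2022.
\bibitem{fofack} N.~C. Fofack, P.~Nain, G.~Neglia, and D.~Towsley. Analysis of TTL-based cache networks. In \emph{VALUETOOLS}, 2012.
\bibitem{km} Y.~Kanoria and A.~Montanari. Majority dynamics on trees and the dynamic cavity method. arXiv:0907.0449, 2009.
\bibitem{schwab} C.~Schwab. Variable order composite quadrature of singular and nearly singular integrals. \emph{Computing}, 53, 1994.
\bibitem{valiant} L.~G. Valiant. The complexity of enumeration and reliability problems. \emph{SIAM J. Comput.}, 8, 1979.
\bibitem{vanloan} C.~Van~Loan. The sensitivity of the matrix exponential. \emph{SIAM J. Numer. Anal.}, 14, 1977.
\bibitem{willie} H.~Willie. A note on single server loss systems with a superposition of inputs. \emph{J. Appl. Probab.}, 34, 1997.
\end{thebibliography}

\appendix

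\section{Proofs of Section~\ref{sec:trees}}\label{ap:alg}

\subsection{Proof of Lemma~\ref{lm:cone}}

We use two matrix facts.
\begin{itemize}
\item Every eigenvalue $z$ of a stochastic matrix of order $n\ge2$ satisfies $|\mathrm{Im}\,z|\le(1-\mathrm{Re}\,z)\cot(\pi/n)$ (Dmitriev and Dynkin~\cite{dd}).
\item If all eigenvalues of an $n\times n$ matrix $\mat Z$ have nonpositive real part, then $\|e^{\mat Z}\|_2\le\sum_{j<n}\|\mat Z\|_F^j/j!$. This follows from the Schur form bound of Van Loan~\cite{vanloan}.
\end{itemize}
Let $\mat M$ be one of the matrices $\mat D_0$, $\mat Q$, $\mat S$ of the instance, of order $n\le L$. For large $c$, the matrix $\mat I+\mat M/c$ becomes stochastic after adding an absorbing state. Since $\cot(\pi/(n+1))\le n$, every eigenvalue $\xi$ of $\mat M$ satisfies $|\mathrm{Im}\,\xi|\le-L\,\mathrm{Re}\,\xi$. Thus $\mathrm{Re}(\xi u)\le0$ for $u\in\mathcal C$, and
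\[
\|e^{\mat Mu}\|_2\le(1+|u|\,\|\mat M\|_F)^n .
\]
This proves the claim for the timer density and its derivative. By Eq.~\eqref{eq:map}, it also bounds the void function of a source of order $n$, in at most $L$ variables, by $2^{\poly(L)}(1+\|t\|_1)^{nL}$.

We now propagate bounds of the form $C(1+\|t\|_1)^D$ up the tree. Superposition multiplies the constants $C$ and adds the exponents $D$.

For an exponential cache, substitute $u_j=\theta_jt_j$ with $\theta_j\in[0,1]$ in Eq.~\eqref{eq:rec}, and keep $a$ real. For $t\in\mathcal C^K$, the arguments of $V$ lie in $\mathcal C$, and their moduli sum to $a+\|t\|_1$. By the bound on $V$, the integral converges locally uniformly. So Eq.~\eqref{eq:rec} extends to $\mathcal C^K$ by analytic continuation. Since $|t_j|\le2\,\mathrm{Re}\,t_j$, each entry of $\mat K_0$ and $\mat K_1$ has total variation at most $4$. Moreover,
\[
\int_0^\infty\mu e^{-\mu a}(1+a)^D\,da\le(1+D/\mu)^D .
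\]
The cache therefore preserves $D$ and multiplies $C$ by at most $3\cdot8^K(1+D/\mu)^D$.

The orders of the sources sum to at most $L$, so $D\le L^2$ throughout. The final constant is a product of one factor $2^{\poly(L)}$ for each source and each cache. \qed

\subsection{Proof of Lemma~\ref{lm:quad}}

If $Mt\le\eta$, use the empty rule. Otherwise discard a piece of length $\eta/(4M)$ at each end of $[0,t]$, which costs at most $\eta/2$. Cut the rest into $O(L\log(2+Mt/\eta))$ panels, each of length at most $1/(4L)$ times its distance from $\{0,t\}$.

For a panel of length $\ell$, the disc of radius $\ell$ about its midpoint lies in the region where the function is bounded by $M$. By Cauchy's estimates, the Taylor polynomial of degree $2q-1$ is within $2M4^{-q}$ of the function on the panel. The $q$-point Gauss rule integrates this polynomial exactly and has positive weights of sum $\ell$. Its error is thus at most $4M\ell\,4^{-q}$. Take the smallest $q$ with $4Mt\,4^{-q}\le\eta/2$. \qed

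\section{Proofs of Section~\ref{sec:lower}}\label{ap:lower}

\subsection{Proof of Lemma~\ref{lm:clique}}

Number the vertices $1,\dots,n$. By interpolation, compute a polynomial $e(y,y')$ of degree less than $n$ in each variable that agrees with the adjacency matrix on $\{1,\dots,n\}^2$. Put $D:=kn$. For each $j$ we find a polynomial $q_j$ such that
\begin{equation}\label{eq:dual}
\int_0^\infty q_j(y)\,y^{N+r}\beta_j(y)\,dy=\sum_{v=1}^nv^r\qquad(0\le r\le D).
\end{equation}

Let $d$ be the degree of the denominator of the transform of $\beta_j$, and allow $q_j$ to have degree $D':=d(N+D+1)$. The moments of $\beta_j$ are, up to sign, derivatives of its transform at $0$. So Eq.~\eqref{eq:dual} is a rational linear system of polynomial size.

Its rows are independent. Otherwise some nonzero polynomial $R$ of degree at most $D$ would satisfy $\int y^{i}\,y^NR(y)\beta_j(y)\,dy=0$ for all $0\le i\le D'$. The transform of $y^NR\beta_j$ would then vanish at $0$ to order greater than $D'$. But it is a nonzero, strictly proper rational function whose denominator has degree at most $D'$, a contradiction. The system is therefore solvable, in polynomial time.

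Let the $P_i$ be the polynomials $e(y_i,y_j)$ for $i<j\le k_0$, together with $q_j(y_j)$ for $j\le k$. The product of the former has degree at most $D$ in each variable. By Eq.~\eqref{eq:dual}, the integral in the lemma equals
\[
\sum_{v\in\{1,\dots,n\}^k}\ \prod_{i<j\le k_0}e(v_i,v_j),
\]
which is the stated number. \qed

\subsection{Proof of Lemma~\ref{lm:series}}

We work in the stationary regime and condition on the entire input. Let $\chi_t(x)$ be the indicator that $(t-x,t]$ contains no request. A hat denotes the Laplace transform, and $*$ denotes convolution on $[0,\infty)$.

For a PH law $T=(\mat S,\pi)$, the matrix $\mat G:=\mat S+\mat s\pi$ is an irreducible generator. The renewal density $u(x)=\pi e^{\mat Gx}\mat s$ therefore tends to $1/\E T$, and $u'$ decays exponentially. If $g$ is the density of $T$, then $\hat u=\hat g/(1-\hat g)$. So $u'\equiv0$ if and only if $T$ is exponentially distributed.

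\medskip\noindent\emph{Case (a).} Let $q(t)$ be the conditional probability of $\mathsf{OUT}$, and let $\mat p(t)$ be the row vector of the conditional phase probabilities. Between requests, $q'=\mat p\mat s$ and $\mat p'=\mat p\mat S$. A request adds $q\pi$ to $\mat p$ and sets $q$ to zero. The probability vector $\mat r:=\mat p+q\pi$ is thus continuous, and $\mat r'=\mat r\mat G-q\pi\mat G$. Solving this equation from a starting time that tends to $-\infty$ gives
\[
\mat r(t)\mat s=\frac1{\E T}-\int_0^\infty u'(y)\,q(t-y)\,dy .
\]
Between requests we also have $q'=\mat r\mat s-u(0)q$. Solving from the last request gives
\[
q(t)=\int_0^\infty e^{-u(0)x}\chi_t(x)\Big[\frac1{\E T}-\int_0^\infty u'(y)\,q(t-x-y)\,dy\Big]dx .
\]
Substitute this equation into itself repeatedly and take expectations. The indicators refer to disjoint intervals, and the expectation of their product is $e^{-\Lambda|A|}V$. Since $0\le q\le1$, the remainder after $k$ steps is at most $(\|u'\|_1/\Lambda)^k$. As $\occ=1-\E q(0)$, the lemma holds with
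\[
c_0=1,\qquad\varphi_0=\omega_L=-\frac{e^{-u(0)x}}{\E T},\qquad\omega_M=\omega_R=e^{-u(0)x},\qquad\beta=-u' .
\]

\medskip\noindent\emph{Case (b).} Put $F(x):=p\,\mathbb{P}(T\le x)$ and $H(x):=(1-F(x))e^{-\mu x}$. Given the input, a request that comes $x$ after its predecessor reaches the second cache with probability $F(x)$, independently of the other requests.

The function $H$ is the survival function of a PH law. This law is exponential only if $p=1$ and $T$ is exponential, which is excluded. Let $v$ be its renewal density, so that $v'\not\equiv0$, and put $v_0:=v(0)=-H'(0)\ge\mu$. The renewal equation gives
\begin{equation}\label{eq:ren}
1/\hat H(s)=s(1+\hat v(s))=s+v_0+\widehat{v'}(s).
\end{equation}

At time $t$, let $a$ be the time since the last request. Let $\zeta_0$ be the conditional probability that the second cache held the object just after that request. Its conditional occupancy at $t$ is $o(t)=e^{-\mu a}\zeta_0$. Define
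\[
\zeta(t):=F(a)+H(a)\zeta_0 .
\]
This is the value that $\zeta_0$ would take if a request arrived at $t$. Since $F(0)=0$ and $H(0)=1$, the process $\zeta$ is continuous. It is stationary and takes values in $[0,1]$.

Regard $\zeta$ as a function of $a$. Multiplying its transform by Eq.~\eqref{eq:ren} eliminates $\zeta_0$ and gives
\[
\zeta'+v_0\zeta+v'*\zeta=\psi,\qquad\psi:=F'+v*F' .
\]
Put $\theta:=\psi(0)/v_0$, $\xi:=\zeta-\theta$ and $\omega_L:=\psi'-\theta v'$. In terms of $t$, the equation reads
\[
\xi'(t)+v_0\xi(t)=\int_0^\infty\chi_t(x)\big[\omega_L(x)-v'(x)\xi(t-x)\big]dx .
\]
Since $\xi$ is continuous and bounded, it follows that
\begin{equation}\label{eq:xi}
\xi(t)=\int_0^\infty\!\!\int_0^\infty e^{-v_0y}\chi_{t-y}(x)\big[\omega_L(x)-v'(x)\xi(t-y-x)\big]dx\,dy .
\end{equation}

Next we express the occupancy through $\xi$. Define a function $d$ by $1+\hat d=1/((s+\mu)\hat H)$. By Eq.~\eqref{eq:ren}, $\hat d=(v_0-\mu+\widehat{v'})/(s+\mu)$, so $d$ is an exponentially decaying ME function. We have $e^{-\mu a}=H+d*H$ and $H\zeta_0=\xi+\theta-F$. As functions of $a$, this gives
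\[
o=\xi+d*\xi+B,\qquad B:=\theta-F+d*(\theta-F),
\]
where $B(0)=\theta$ and $B'$ is bounded. Take expectations, and express $\E\xi(0)$ by Eq.~\eqref{eq:xi} and stationarity. We obtain
\[
\occ=\theta+\E\int_0^\infty\chi_0(x)\big[\varphi_0(x)+\omega_R(x)\xi(-x)\big]dx,
\qquad\varphi_0:=B'+\frac{\omega_L}{v_0},\quad\omega_R:=d-\frac{v'}{v_0}.
\]
Substitute Eq.~\eqref{eq:xi} repeatedly. The remainder after $k$ steps is $O\big((\|v'\|_\infty/(v_0\Lambda))^k\big)$. This gives the series with $c_0=\theta$, $\omega_M=-v'$ and $\beta=e^{-v_0y}$. All four weights are bounded ME functions. It remains to show that $\omega_L$ and $\omega_R$ are nonzero.

By Eq.~\eqref{eq:ren},
\[
\hat\omega_R(s)=\frac1{\hat H(s)}\Big(\frac1{s+\mu}-\frac1{v_0}\Big)+\frac s{v_0}.
\]
If this vanishes at $s=0$, then $v_0=\mu$ and $\hat\omega_R=s/v_0$. So it does not vanish identically.

Finally, suppose that $\omega_L\equiv0$. Then $\psi=\theta v$. Dividing the transforms by $1+\hat v$ gives $F'=-\theta H'$, and hence
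\[
1-F(x)=1-\theta+\theta\,(1-F(x))\,e^{-\mu x}.
\]
Here $\theta\ne0$, because $F\not\equiv0$. The function $1-F$ is a nonzero finite sum of polynomials times exponentials $e^{\lambda x}$ with $\mathrm{Re}\,\lambda\le0$. Take an exponent $\lambda$ with the smallest real part. Then $\lambda-\mu$ occurs on the right side but not on the left, a contradiction. \qed

\end{document}
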